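# Lipschitz estimation of small irrotational flows in a water tank: three height maps generically suffice, two do not

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider small smooth irrotational solutions of the two-dimensional Saint-Venant equations in a square tank. We ask how many maps of the surface height are needed to estimate the state with an error proportional to the measurement error, without loss of derivatives. At rest, no finite number of maps is enough. We prove that two maps are not enough around any flow close to rest. In contrast, three equally spaced maps are enough for the non-linear system around flows of small amplitude $a$, for an open dense set of profiles and all but countably many sampling periods. The Lipschitz constant is $O(1/a)$, and the exponent is optimal for some periods. Around such generic flows, the linearized error of a back-and-forth observer using the three maps converges exponentially in $H^{-1/2}$.

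## 1 Introduction

This work starts from the water-tank problem of Auroux and Bonnabel [1], in which the currents are to be estimated from the surface height. They assume that the height is measured at all times, and they study the convergence of their observer on the wave equation obtained by linearizing at rest. In oceanography, height maps are only available at discrete times. The experiments of [1] suggest that sampling merely slows the observer down, and sparse observations and back-and-forth nudging are proposed there for further study. We determine how far the measurements can be thinned out in time for small irrotational flows.

For the linear wave equation, estimation from finitely many snapshots is a small-denominator problem which goes back to Bourgin and Duffin [3]. Vest [20] proved observability inequalities for the string, with a loss of derivatives governed by the arithmetic of the observation times. Gonzalez, Wang, Kakehi and Christensen [10] treated Euclidean and symmetric spaces, where Liouville numbers are the obstruction. Equally spaced times are particularly unfavourable: as observed by John [11], the third snapshot is then a function of the first two. For the non-linear equations, exponentially convergent observers are known in one dimension with measurements at all times [9]; see also the fully discrete observer of [5]. We know of no earlier estimate without loss of derivatives from finitely many height maps.

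The first contribution of this paper is such an estimate (Theorem 1). The third map, which is redundant at rest, removes the small denominators as soon as the tank carries a generic irrotational wave, however small. The estimate holds for the non-linear system when the sampling period is non-resonant, and we give an explicit example of a suitable wave. The idea of gaining a property by linearizing along a non-trivial trajectory is that of Coron's return method, which was applied to the control of a tank in [6].

The second contribution is a matching lower bound (Theorem 2). With two maps, the estimate fails around every small irrotational flow, whatever the time between them. The obstruction comes from KAM tori of the ray dynamics, and it applies to every estimation method. Finally, we use the three maps in the back-and-forth nudging of Auroux and Blum [2], and we prove exponential convergence of the linearized error in $H^{-1/2}$ around generic small waves (Theorem 3).

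The proof of Theorem 1 uses microlocal defect measures [8, 18] in a contradiction argument, as in [12]. That a small perturbation can impose an additional invariance on such measures is known for Schrödinger equations, see Macià and Rivière [13]. Here three maps impose so many additional relations that, generically, no measure satisfies them.

Section 2 contains the model and the estimate from three maps. Section 3 contains the lower bounds, Section 4 the observer, and Section 5 some concluding comments.

## 2 Water-tank system, symmetries, and estimation from three maps

### 2.1 Saint-Venant model

After scaling, the tank is $[0,\pi]^2$, and the gravity and the mean depth are equal to $1$. The equations are
$$
\partial_t h=-\nabla\cdot(hv),\qquad \partial_t v=-(v\cdot\nabla)v-\nabla h, \tag{1}
$$
with rigid walls, $v\cdot n=0$. Since the fluid is inviscid, we do not impose a no-slip condition.

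Some prior knowledge of the vorticity is necessary, because a steady circular vortex and the same vortex spinning backwards have the same height. We assume that the flow is irrotational. This is also the part of the motion described by the wave equation studied in [1].

### 2.2 Model symmetries

The equations are invariant under reflection in the walls. We therefore work on $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$, with states that are smooth after reflection. Let $\mathcal X$ be the Fréchet space of pairs $U=(b,\varphi)$ of real $C^\infty$ functions on $\mathbb T^2$ which have zero mean and are even in $x_1$ and in $x_2$. We fix $\sigma\ge-1/2$ and set
$$
\|U\|_\sigma^2=\|b\|_{H^\sigma}^2+\|\nabla\varphi\|_{H^\sigma}^2,\qquad d=2\sigma+1\ge0 .
$$
The energy norm corresponds to $\sigma=0$. We write $(h_U,v_U)$ for the solution of (1) equal to $(1+b,\nabla\varphi)$ at $t=0$.

Fix $\tau>0$. We use the following standard consequences of the energy estimates for symmetrizable hyperbolic systems [14]. For $U$ near $0$, the solution is smooth on $[-\tau,\tau]\times\mathbb T^2$, depends continuously on $U$, and remains irrotational and symmetric. Moreover, if $a_n\to0^+$ and $U_n\to U$, then
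$$
a_n^{-1}\,(h_{a_nU_n}-1,\ v_{a_nU_n})\longrightarrow (b(t),\nabla\varphi(t))\quad\text{in }C^\infty([-\tau,\tau]\times\mathbb T^2), \tag{2}
$$
where $(b(t),\varphi(t))$ solves the linearized system
$$
\partial_tb=-\Delta\varphi,\qquad \partial_t\varphi=-b,\qquad (b,\varphi)(0)=U. \tag{3}
$$

The Fourier coefficients of (3) satisfy $b_k(t)=b_k(0)\cos(|k|t)+|k|\varphi_k(0)\sin(|k|t)$. We call $\tau$ *non-resonant* if
$$
\tau|k|\notin\pi\mathbb Z\qquad\text{for all }k\in\mathbb Z^2\setminus\{0\}.
$$
This excludes countably many periods. It says exactly that $b(0)$ and $b(\tau)$ determine a solution of (3).

### 2.3 A Lipschitz estimate from three maps

**Theorem 1.** *Let $\tau$ be non-resonant and $\sigma\ge-1/2$. There is an open dense set $\mathcal G_\sigma\subset\mathcal X$ with the following property. For every $U\in\mathcal G_\sigma$ and every bounded set $\mathcal B\subset\mathcal X$, there are a neighbourhood $\mathcal N$ of $U$ and constants $a_0,C>0$ such that*
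$$
\|W-W'\|_\sigma\le\frac Ca\sum_{j=-1}^{1}\|h_W(j\tau)-h_{W'}(j\tau)\|_{H^\sigma} \tag{4}
$$
*whenever $0<a\le a_0$, $W\in a\mathcal N$ and $W'\in a(\mathcal N\cup\mathcal B)$. If moreover $\tau<\pi/2$, then*
$$
U=(0,\ \cos x_1+\cos2x_1+\cos x_2)\in\mathcal G_\sigma. \tag{5}
$$

Thus, if the three maps of $W$ are known up to $\varepsilon$, any $W'$ as above which fits them up to $\varepsilon$ is within $6C\varepsilon/a$ of $W$. No Diophantine condition is placed on $\tau$.

### 2.4 Study of the error system

Let $(h,v)$ and $(h',v')$ be two irrotational solutions. Set $\eta=h-h'$, $\nabla\phi=v-v'$, $\bar h=(h+h')/2$ and $\bar v=(v+v')/2$. As (1) is quadratic, the error $e=(\eta,\phi)$ solves exactly
$$
\partial_t\eta=-\nabla\cdot(\bar h\nabla\phi+\eta\bar v),\qquad \partial_t\phi=-\Pi(\bar v\cdot\nabla\phi+\eta), \tag{6}
$$
where $\Pi$ removes the mean. With $(\bar h,\bar v)=(h,v)$, this is the linearization of (1). We study (6) for arbitrary smooth coefficients with $\bar h\ge1/2$. The means of $\eta$ and $\phi$ are conserved.

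We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and product of $L^2(\mathbb T^2;\mathbb C)$, and
$$
\theta=\xi/|\xi|,\qquad \{p,f\}=\nabla_\xi p\cdot\nabla_xf-\nabla_xp\cdot\nabla_\xi f .
$$
We use the standard pseudodifferential calculus [19, 21] in the Weyl quantization, for which
$$
\operatorname{Op}\big(e^{-ik\cdot x}g(\xi)\big)e^{im\cdot x}=g(m-k/2)\,e^{i(m-k)\cdot x}. \tag{7}
$$
Inside $\operatorname{Op}$, homogeneous symbols are cut off radially in $|\xi|\le1/2$. Let $\lambda(\xi)$ be the cut-off version of $|\xi|$, so that $\operatorname{Op}(\lambda)=|D|=\sqrt{-\Delta}$.

Let $\Lambda=|D|+I-\Pi$, which is invertible, and let $c=\bar h^{1/2}$. We represent the error by the complex function
$$
z=\Lambda^\sigma\big(c^{-1/2}\eta+i\,c^{1/2}\Lambda\phi\big).
$$
Then $\|\operatorname{Re}z\|$ is equivalent to $\|\eta\|_{H^\sigma}$. For zero-mean errors, $\|z\|$ is equivalent to $\|e\|_\sigma$. Let $S(t)$ be the real-linear map $z(0)\mapsto z(t)$ defined by (6). Let $S^0(t)$ be the propagator of the complex-linear equation $\partial_ty=Ay$, where
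$$
A=-i\operatorname{Op}(p)+\tfrac12\operatorname{Op}(r),\qquad p=\bar v\cdot\xi+c|\xi|,\qquad r=d\,\{p,\log|\xi|\}. \tag{8}
$$

In the next two lemmas $0<a\le1$, and the constants depend on the coefficients only through a bound on finitely many derivatives of $(\bar h-1,\bar v)/a$.

**Lemma 1.** *For $|t|\le\tau$ and $\ell\in\mathbb R$, the maps $S(t)$, $S^0(t)$ and their inverses are uniformly bounded on $H^\ell$, and*
$$
\|S(t)-S^0(t)\|_{H^{\ell-1}\to H^\ell}\le Ca,\qquad \|S(t)-e^{-it|D|}\|_{H^\ell\to H^{\ell-1}}\le Ca. \tag{9}
$$

*Proof.* Put $\psi=c\Lambda\phi$ and write $\dot f=\partial_tf+\{p,f\}$ for symbols. The operator $\Lambda c^2\Lambda+\nabla\cdot c^2\nabla$ has order $0$. Hence, modulo operators of order $-1$ applied to $(\eta,\psi)$,
$$
\partial_t\eta=-\nabla\cdot(\bar v\eta)+\Lambda(c\psi),\qquad 
\partial_t\psi=-\bar v\cdot\nabla\psi+\operatorname{Op}(r_0)\psi-c\Lambda\eta ,
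$$
where
$$
r_0=\frac{\partial_tc}{c}+\frac{\{\bar v\cdot\xi,c|\xi|\}}{c|\xi|}=\big(\log (c|\xi|)\big)^{\textstyle\cdot}.
$$
In the equation for $\eta+i\psi$, the coefficient of $\eta+i\psi$ is therefore $-i\operatorname{Op}(p)+\frac12\operatorname{Op}(r_0)$ modulo order $-1$. The coefficient of $\eta-i\psi$ has order $0$.

Now $z=\Lambda^\sigma c^{-1/2}(\eta+i\psi)$. This change of unknown adds $2(\log(|\xi|^\sigma c^{-1/2}))^{\textstyle\cdot}$ to $r_0$, which gives $r$. Thus
$$
\partial_tz=Az+aQ\bar z+aRz, \tag{10}
$$
with $Q$ of order $0$ and $R$ of order $-1$. The remainder depends smoothly on the coefficients, and it vanishes at rest, where the exact equation is $\partial_tz=-i|D|z$. So $Q$, $\partial_tQ$ and $R$ are uniformly bounded in their classes. Energy estimates give the bounds on the propagators, and Duhamel's formula gives the second inequality in (9).

For the first inequality we use the usual decoupling of the two wave branches [19]. Define $\bar A$ by $\bar A\bar z=\overline{Az}$. If $B$ has order $-1$, the principal symbol of $B\bar A-AB$ is that of $B$ multiplied by
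$$
ip(t,x,-\xi)+ip(t,x,\xi)=2ic|\xi| .
$$
We can therefore choose $B$ so that $Q+B\bar A-AB$ has order $-1$. Then $\tilde z=z+aB\bar z$ satisfies $\|\partial_t\tilde z-A\tilde z\|_{H^\ell}\le Ca\|z\|_{H^{\ell-1}}$. Duhamel's formula ends the proof. $\square$

From now on $z$ denotes the value at $t=0$. The output error is measured by
$$
\mathcal D(z)=\sum_{j=-1}^1\|\operatorname{Re}S(j\tau)z\| .
$$

**Lemma 2.** *Let $\tau$ be non-resonant. For every $\varepsilon>0$ there is $C_\varepsilon$ such that zero-mean errors satisfy*
$$
\|z\|_{H^{-1}}\le\varepsilon\|z\|+C_\varepsilon\big(\mathcal D(z)+a\|z\|\big).
$$

*Proof.* It suffices to bound each Fourier coefficient $z_k$ by $C_k(\mathcal D(z)+a\|z\|)$. For $k=0$, this follows from the zero means and from $c^{\pm1/2}=1+O(a)$. For $k\ne0$, it follows from $\|\operatorname{Re}z\|\le\mathcal D(z)$, the second inequality in (9), and
$$
\operatorname{Re}\,e^{-i\tau|D|}z=\cos(\tau|D|)\operatorname{Re}z+\sin(\tau|D|)\operatorname{Im}z,
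$$
since $\sin(\tau|k|)\ne0$. $\square$

### 2.5 Proof of Theorem 1

We first describe the possible energy distributions of an error which the three maps do not see. We then show that generically there is none.

**Definition of $\mathcal G_\sigma$.** Let
$$
w(t,s)=\begin{cases}e^{is(t+\tau)},&-\tau<t<0,\\ -e^{is(t-\tau)},&0<t<\tau,\end{cases}
$$
and $w=0$ for $|t|>\tau$. It solves $\partial_tw=isw$ between the measurement times. Its jumps at $-\tau,0,\tau$ are $1,\ -2\cos(\tau s),\ 1$, which are even in $s$.

For $U\in\mathcal X$, let $(b(t),\varphi(t))$ solve (3), and put
$$
q(t,x,\xi)=\nabla\varphi(t,x)\cdot\xi+\tfrac12b(t,x)|\xi| .
$$
For a probability measure $\mu$ on $\mathbb T^2\times S^1$, define measures on $S^1$ by
$$
\mu_m(d\theta)=\int_{\mathbb T^2} e^{im\cdot x}\mu(dx,d\theta)\quad(m\in\mathbb Z^2),\qquad \nu=\mu_0 .
$$
Note that $|\mu_m|\le\nu$. Let $\mathcal M(U)$ be the set of $\mu$ such that:

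- **(a)** $\nu$ is invariant under $\theta\mapsto-\theta$;
- **(b)** $\sin(\tau m\cdot\theta)\,\mu_m=0$ for every $m$;
- **(c)** for every $k\in\mathbb Z^2\setminus\{0\}$ and every smooth odd function $\alpha$ on $S^1$,
$$
\int_{-\tau}^{\tau}\!\int\{q,F\}(t,x+t\theta,\theta)\,d\mu\,dt=0,\qquad F=|\xi|^d\alpha(\theta)\,w(t,k\cdot\theta)\,e^{-ik\cdot x}.
$$

We set $\mathcal G_\sigma=\{U:\mathcal M(U)=\emptyset\}$. The three conditions pass to the limit when $U_n\to U$ and the measures converge weakly. Since the set of probability measures is compact, $\mathcal G_\sigma$ is open.

**Proposition 1.** *Let $\tau$ be non-resonant and $U\in\mathcal G_\sigma$. There are a $C^\infty$ neighbourhood $\mathcal V$ of $(b(t),\nabla\varphi(t))$ and $a_0,C>0$ such that, if $0<a\le a_0$ and $(\bar h-1,\bar v)\in a\mathcal V$, every zero-mean error satisfies*
$$
a\|z\|\le C\,\mathcal D(z).
$$

*Proof.* Otherwise there are $a_n\to0$, coefficients with $(\bar h_n-1,\bar v_n)/a_n\to(b,\nabla\varphi)$, and zero-mean errors with $\|z_n\|=1$ and $\mathcal D(z_n)=o(a_n)$. Lemma 2 gives $\|z_n\|_{H^{-1}}\to0$. Put $y_n(t)=S_n^0(t)z_n$. By Lemma 1, $y_n(t)$ is bounded in $L^2$, tends to $0$ in $H^{-1}$, and satisfies
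$$
\|\operatorname{Re}y_n(j\tau)\|=o(a_n),\qquad j=-1,0,1. \tag{11}
$$

By [8, 18], a subsequence of $(z_n)$ has a defect measure. This is a probability measure $\mu$ on $\mathbb T^2\times S^1$ such that $\langle\operatorname{Op}(f)z_n,z_n\rangle\to\int f_0\,d\mu$ for every classical symbol $f$ of order $0$ with principal part $f_0$. We show that $\mu\in\mathcal M(U)$, which is a contradiction.

We shall divide by $a_n$, so the unperturbed evolution has to be treated exactly. The symbol
$$
s_k(\xi)=\lambda(\xi+k/2)-\lambda(\xi-k/2)
$$
is odd and classical of order $0$, with principal part $k\cdot\theta$. For $f=e^{-ik\cdot x}g(t,\xi)$, formula (7) gives $i[|D|,\operatorname{Op}(f)]=\operatorname{Op}(-is_kf)$. Consequently, if $g$ is classical of order $0$ and $\partial_tg=is_kg$, then
$$
\frac d{dt}\langle\operatorname{Op}(f)y_n,y_n\rangle=a_n\langle P_n(t)y_n,y_n\rangle, \tag{12}
$$
where
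$$
a_nP_n=i[\operatorname{Op}(p_n)-|D|,\operatorname{Op}(f)]+\tfrac12\big(\operatorname{Op}(r_n)\operatorname{Op}(f)+\operatorname{Op}(f)\operatorname{Op}(r_n)\big).
$$
We have $(p_n-|\xi|)/a_n\to q$. Hence $P_n(t)$ converges in operator norm, uniformly in $t$, to an operator of order $0$ with principal symbol
$$
\{q,f_0\}+d\,\{q,\log|\xi|\}f_0=|\xi|^{-d}\{q,|\xi|^df_0\}. \tag{13}
$$

First take $g=e^{its_k}\alpha(\theta)$, with arbitrary $k$ and $\alpha$. The right side of (12) tends to $0$. It follows that $y_n(t)$ has the defect measure $\mu^t$ obtained by pushing $\mu$ forward by $(x,\theta)\mapsto(x+t\theta,\theta)$.

Next, if $f$ is odd in $\xi$, then $\operatorname{Op}(f)$ is antisymmetric for the bilinear pairing $\int uu'$. Its quadratic form thus vanishes on purely imaginary functions, and (11) gives
$$
\big|\langle\operatorname{Op}(f)y_n(j\tau),y_n(j\tau)\rangle\big|\le C\|\operatorname{Re}y_n(j\tau)\|=o(a_n). \tag{14}
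$$
So $\mu$ and $\mu^\tau$ are even in $\theta$. This proves (a). It also shows that $\mu_m$ and $e^{i\tau m\cdot\theta}\mu_m$ are both even, which proves (b).

Finally take $g=\alpha(\theta)\,w(t,s_k(\xi))$ with $\alpha$ odd, and integrate (12) over $(-\tau,0)$ and $(0,\tau)$. The three jumps of $f$ are odd in $\xi$, so the left side is $o(a_n)$ by (14). We divide by $a_n$ and use (13) and dominated convergence. This gives (c). $\square$

**Proof of (4).** Suppose that (4) fails for some $U\in\mathcal G_\sigma$ and some $\mathcal B$. Then it fails with $C=n$ for states $a_nU_n$ and $a_nU_n'$, where $a_n\to0$ and $U_n\to U$. Bounded subsets of $\mathcal X$ are relatively compact, so we may assume that $U_n'$ has a limit $U'$.

The heights differ by $o(a_n)$ at the three times. By (2) and non-resonance, $U'=U$. Hence, by (2) again, the coefficients of (6) satisfy $(\bar h_n-1,\bar v_n)\in a_n\mathcal V$ for large $n$. This contradicts Proposition 1.

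It remains to prove (5) and the density of $\mathcal G_\sigma$.

**The relation given by one mode.** Let $\Sigma$ be the set of frequencies present in $U$. With $\operatorname{sinc}s=(\sin s)/s$, put
$$
\Gamma_k(\theta)=\operatorname{sinc}\frac{\tau(|k|+k\cdot\theta)}2\ \operatorname{sinc}\frac{\tau(|k|-k\cdot\theta)}2 .
$$
For $k\neq0$ this function is even and has finitely many zeros on $S^1$.

**Lemma 3.** *Let $\mu\in\mathcal M(U)$ and $\varphi_k(0)\ne0$. Let $I=-I$ be an open subset of $S^1$ on which $\Gamma_k$ has no zero and on which $\mu_{l-k}$ vanishes for all $l\in\Sigma\setminus\{k\}$. Then*
$$
\int k\cdot\nabla\beta\;d\nu=0 \tag{15}
$$
*for every odd $\beta\in C^\infty(\mathbb R^2\setminus\{0\})$, homogeneous of degree $d+1$, whose restriction to $S^1$ has compact support in $I$. If the assumptions hold for both $k=(1,0)$ and $k=(0,1)$, then $\nu(I)=0$.*

*Proof.* Write $q=\sum_{l\in\Sigma}q_le^{il\cdot x}$, where
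$$
q_l=|\xi|\big(i\,l\cdot\theta\,\varphi_l(t)-\tfrac12\varphi_l'(t)\big).
$$
Apply (c) with $\alpha$ supported in $I$. The term of index $l\ne k$ is integrated against $\mu_{l-k}$, so it vanishes. The term $l=k$ is
$$
\{q_ke^{ik\cdot x},F\}=-ik\cdot\nabla_\xi\big(q_k|\xi|^d\alpha\,w\big).
$$
With $s=k\cdot\theta$, we obtain
$$
\int k\cdot\nabla_\xi\big(|\xi|^{d+1}\alpha\,G\big)\,d\nu=0,\qquad G(\theta)=\int_{-\tau}^\tau w(t,s)\big(is\varphi_k-\tfrac12\varphi_k'\big)\,dt . \tag{16}
$$

Let $K(t)=\sin(s(\tau-|t|))/s$ for $|t|\le\tau$, and $K=0$ otherwise. This function is continuous in $t$ and even in $s$, and
$$
w=K'+isK,\qquad K''+s^2K=\delta_{-\tau}-2\cos(\tau s)\,\delta_0+\delta_\tau .
$$
Since $\varphi_k''=-|k|^2\varphi_k$, integration by parts gives
$$
G=-\big(\tfrac12|k|^2+s^2\big)\int K\varphi_k\,dt-\tfrac{3i}2\,s\int K\varphi_k'\,dt
$$
and
$$
(s^2-|k|^2)\int K\varphi_k\,dt=2\big(\cos(\tau|k|)-\cos(\tau s)\big)\varphi_k(0).
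$$
Therefore $\int K\varphi_k\,dt=\tau^2\varphi_k(0)\Gamma_k(\theta)$. The cases $s=0$ and $s=\pm|k|$ follow by continuity.

The second term of $G$ is odd in $\theta$. Its product with $\alpha$ is even and has an odd gradient, so by (a) it does not contribute to (16). The first term of $G$ is even and has no zero in $I$. Taking for $\alpha$ the quotient of $\beta$ by this term gives (15).

For the last statement, let $\chi\in C_c^\infty(I)$ be even. Use $\beta=\chi(\theta)|\xi|^d\xi_1$ with $k=(1,0)$, and $\beta=\chi(\theta)|\xi|^d\xi_2$ with $k=(0,1)$. The sum of the two relations is $(d+2)\int\chi\,d\nu=0$. $\square$

**Resonant directions.** For $\theta\in S^1$, let
$$
L_\theta=\{m\in\mathbb Z^2:\ \tau m\cdot\theta\in\pi\mathbb Z\}.
$$
By (b), $\mu_m$ is carried by $\{\theta:m\in L_\theta\}$, which is a finite set when $m\ne0$.

The group $L_\theta$ is contained in a line. Otherwise $\tau\theta=\pi k/n$ for some $k\in\mathbb Z^2\setminus\{0\}$ and some integer $n\ge1$. Then $\tau|nk|=\pi|k|^2$, which contradicts non-resonance.

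We say that $k\in\Sigma$ *detects* $\theta$ if
$$
\varphi_k(0)\,\Gamma_k(\theta)\ne0\qquad\text{and}\qquad l-k\notin L_\theta\ \text{ for all }l\in\Sigma\setminus\{k\}.
$$
Let $\mathcal X_*$ be the open dense set on which $\varphi_{(1,0)}(0)\varphi_{(0,1)}(0)\ne0$.

**Lemma 4.** *Let $U\in\mathcal X_*$ be a trigonometric polynomial and $\mu\in\mathcal M(U)$. If some $k\in\Sigma$ detects $\theta_0$, then $\nu(\{\theta_0\})=0$.*

*Proof.* Remove from $S^1$ the zeros of $\Gamma_{(1,0)}\Gamma_{(0,1)}$ and the directions $\theta$ for which $L_\theta$ contains a non-zero element of $\Sigma-\Sigma$. This removes a finite symmetric set. By Lemma 3, $\nu$ vanishes on the rest, so it has finite support.

Let $I$ be a symmetric neighbourhood of $\pm\theta_0$ which contains no other point of this support and no zero of $\Gamma_k$. Since $k$ detects $\theta_0$, Lemma 3 applies to $k$ and $I$. Take $\beta=(k\cdot\xi)|\xi|^d$ near $\pm\theta_0$. Then (15) reads
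$$
2\big(|k|^2+d\,(k\cdot\theta_0)^2\big)\,\nu(\{\theta_0\})=0. \qquad\square
$$

We can now check the example (5). There $\Sigma=\{(\pm1,0),(\pm2,0),(0,\pm1)\}$, and for $\tau<\pi/2$ none of the corresponding $\Gamma_k$ has a zero. Given $\theta$, choose a line containing $L_\theta$. If it is horizontal, $(0,1)$ detects $\theta$. If its slope is $\pm1$, $(2,0)$ detects $\theta$. In all other cases $(1,0)$ does. The finitely supported probability measure $\nu$ would thus have no atom, so $\mathcal M(U)=\emptyset$.

**Lemma 5.** *Let $U\in\mathcal X_*$ be a trigonometric polynomial and $\theta\in S^1$. There is a non-zero $k\notin\Sigma$ which detects $\theta$ once any non-zero multiple of $\cos(k_1x_1)\cos(k_2x_2)$ is added to $\varphi(0)$.*

*Proof.* The added frequencies are $(\pm k_1,\pm k_2)$.

Suppose first that $L_\theta$ contains no non-zero vector of either axis. Consider $k=(P,j)$ with $1\le j\le5$ and $P$ large. Each difference $l-k$ is vertical, or has a direction which tends to the horizontal as $P\to\infty$. For large $P$, none of them lies in $L_\theta$.

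It remains to choose $j$ with $\Gamma_k(\theta)\neq0$. Let $g(j)$ be either of the two functions $\tau(|k|\pm k\cdot\theta)$. For $j_1<j_2<j_3$, the number
$$
(j_3-j_2)g(j_1)-(j_3-j_1)g(j_2)+(j_2-j_1)g(j_3)
$$
is positive by strict convexity, and it is $O(1/P)$. So for large $P$, each of the two functions lies in $2\pi\mathbb Z$ for at most two values of $j$. At least one of the five values remains.

Suppose now that $L_\theta$ contains a non-zero vector of an axis. Exchanging the coordinates if necessary, we have $L_\theta\subset\{0\}\times\mathbb Z$ and $\tau\theta_2\in\pi\mathbb Q$. Take $k=(P,0)$ with $P$ large. No difference $l-k$ is vertical. If $\Gamma_k(\theta)=0$, one of the numbers $\tau(1\pm\theta_1)$ is a non-zero element of $\pi\mathbb Q$. Their product $(\tau\theta_2)^2$ lies in $\pi^2\mathbb Q$, so both lie in $\pi\mathbb Q$. So does their sum $2\tau$, which contradicts non-resonance. $\square$

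**Density.** Let $\Theta$ be the countable set of directions at which $L_\theta\ne\{0\}$ or $\Gamma_{(1,0)}\Gamma_{(0,1)}=0$. For $\theta\in\Theta$ and $n\ge1$, let
$$
\mathcal O_{\theta,n}=\{U:\ \nu(\{\theta\})<1/n\ \text{ for all }\mu\in\mathcal M(U)\}.
$$
This set is open, because (a), (b), (c) pass to the limit and the mass of a closed set is upper semicontinuous under weak convergence. It is dense by Lemmas 4 and 5. By Baire's theorem, the intersection of $\mathcal X_*$ with all the $\mathcal O_{\theta,n}$ is dense.

Let $U$ belong to this intersection, and suppose that $\mu\in\mathcal M(U)$. Then $\nu(\Theta)=0$, and therefore $\mu_m=0$ for all $m\ne0$. Lemma 3 now shows that $\nu$ vanishes outside the zeros of $\Gamma_{(1,0)}\Gamma_{(0,1)}$. These zeros belong to $\Theta$, so $\nu=0$, which is absurd. Hence $U\in\mathcal G_\sigma$, and Theorem 1 is proved. $\square$

## 3 Lower bounds

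### 3.1 Two maps, the fluid at rest, and the size of the constant

**Theorem 2.** *Let $\sigma\ge-1/2$.*

1. *For every $\tau>0$ there is a neighbourhood $\mathcal U$ of $0$ in $\mathcal X$ such that every $W\in\mathcal U$ is the limit in $\mathcal X$ of states $W_n\ne W$ with*
$$
\sum_{j=0}^1\|h_{W_n}(j\tau)-h_W(j\tau)\|_{H^\sigma}=o\big(\|W_n-W\|_\sigma\big).
$$
2. *For $W=0$, the same holds with any finite set of measurement times.*
3. *Let $\tau/\pi$ be a Liouville number, so that $\tau$ is non-resonant. For no $U\in\mathcal X$ and no $\varepsilon>0$ does (4) hold, for all small $a$ and all $W,W'\in a\mathcal N$, with $C/a$ replaced by $C/a^{1-\varepsilon}$.*

The exact maps of $W_n$ are also noisy maps of $W$. Statement 1 therefore rules out every estimator, causal or not, which would use two maps and have an error proportional to the noise level on some non-empty open subset of $\mathcal U$. Statement 2 is the classical small-denominator obstruction (compare [3, 20]), and is included for comparison.

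### 3.2 Proof of Theorem 2

For $e\in\mathcal X$, the quotient $(h_{W+\epsilon e}-h_W)/\epsilon$ converges as $\epsilon\to0$ to the component $\eta$ of the solution of (6) with coefficients $(h_W,v_W)$ and data $e$. It suffices to construct smooth solutions of this linear system with small output.

**Statements 2 and 3.** Take $W=aU$ and $e=(0,\cos Nx_1)$. Then $z=iN^{\sigma+1}\cos Nx_1+O(aN^{\sigma+1})$ in $L^2$, and $\|z\|_{H^1}\le CN^{\sigma+2}$. By (9),
$$
\|\eta(t)\|_{H^\sigma}\le C\big(|\sin Nt|+aN\big)\|e\|_\sigma ,
$$
and the term $aN$ is absent if $W=0$. Statement 2 follows from Dirichlet's theorem on simultaneous approximation.

If $\tau/\pi$ is Liouville, then for each $M$ there are arbitrarily large $N$ with $|\sin N\tau|\le N^{-M}$. With $a=N^{-M-1}$, the three outputs are at most $Ca^{M/(M+1)}\|e\|_\sigma$. This proves statement 3.

**A bounded orbit of the ray dynamics.** We turn to statement 1. Let $\Phi$ be the Hamiltonian flow of the symbol $p$ in (8), from time $0$ to time $\tau$, on $\mathbb T^2\times(\mathbb R^2\setminus\{0\})$. Put
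$$
\iota(x,\xi)=(x,-\xi),\qquad \kappa=\iota\circ\Phi^{-1}\circ\iota\circ\Phi .
$$
At rest, $\kappa(x,\xi)=(x+2\tau\theta,\xi)$. We claim that, for $W$ near $0$, the map $\kappa$ has a non-periodic orbit $\zeta_j=(x^{(j)},\xi^{(j)})$ along which $\xi^{(j)}$ stays in a compact subset of the open first quadrant.

We use the following form of the KAM theorem. It is due to Rüssmann [17] for analytic perturbations, and to Herman and Féjoz [7] for smooth ones.

> Let $\mathcal H_0$ be real analytic near a closed ball $\mathbb B\subset\mathbb R^n$, and suppose that $\nabla\mathcal H_0(\mathbb B)$ is not contained in a linear hyperplane. Then every Hamiltonian on $\mathbb T^n\times\mathbb B$ which is close enough to $\mathcal H_0$ in the $C^\infty$ topology has an invariant $n$-torus on which the flow is conjugate to a linear flow with rationally independent frequencies.

The map $\kappa$ is the time-$2\tau$ map of the Hamiltonian $\tilde p(t)$ equal to $p(t,x,\xi)$ on $[0,\tau]$ and to $p(2\tau-t,x,-\xi)$ on $[\tau,2\tau]$. We first make this Hamiltonian smooth and periodic in time.

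Let $\kappa^t$ be the flow of $\tilde p$, and let $\Psi^t$ be the flow of $|\xi|$. Choose a smooth non-decreasing function $\chi$ on $[0,2\tau]$ which equals $j\tau$ near $j\tau$, for $j=0,1,2$. The isotopy $\Psi^{t-\chi(t)}\circ\kappa^{\chi(t)}$ ends at $\kappa$. It is generated by $|\xi|+\mathcal H_1$, where
$$
\mathcal H_1(t,\cdot)=\chi'(t)\,\big(\tilde p(\chi(t))-|\xi|\big)\circ\Psi^{\chi(t)-t}.
$$
The function $\mathcal H_1$ is smooth and extends $2\tau$-periodically. It tends to $0$ in $C^\infty_{\rm loc}$ as $W\to0$.

Consider $t$ as a third angle, with conjugate action $E$. Let $\mathbb B$ be a ball in the variables $(\xi,E)$ whose projection lies in the open first quadrant. The gradient of $\mathcal H_0=|\xi|+E$ is $(\theta,1)$. Its image is not contained in a linear hyperplane, since an arc of a circle is not contained in a line.

For $W$ near $0$, the Hamiltonian $\mathcal H_0+\mathcal H_1$ thus has an invariant torus as above. Any point of this torus with $t=0$ gives an orbit of $\kappa$ along which $\xi$ stays in the projection of $\mathbb B$. If this orbit were periodic, conservation of $\mathcal H_0+\mathcal H_1$ would give a periodic orbit on the torus, which is impossible. The claim is proved.

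**Wave packets along the orbit.** We now sum wave packets along a long piece of the orbit, in the manner of Mather's construction of approximate eigenvectors [15].

Say that a sequence $(y_N)$ *concentrates at* $\zeta=(x,\xi)$, with $\xi\ne0$, and has *mass* $m$, if $\|y_N\|^2\to m$ and
$$
\big\langle\operatorname{Op}\big(f(\cdot,\cdot/N)\big)y_N,y_N\big\rangle\to m\,f(\zeta)\qquad\text{for all }f\in C_c^\infty(\mathbb T^2\times\mathbb R^2).
$$
We use the following standard facts [21].

- There are smooth sequences which concentrate at any such point, namely coherent states.
- Concentrating sequences tend to $0$ in $H^{-1}$. Those which concentrate at different points are asymptotically orthogonal.
- The sequence $\bar y_N$ concentrates at $\iota\zeta$, with the same mass.
- By Egorov's theorem, $S^0(\tau)y_N$ concentrates at $\Phi(\zeta)$, and its mass is multiplied by $\exp\int_0^\tau r\,dt$, the integral being taken along the ray. By (8), this factor is $(|\xi(\tau)|/|\xi(0)|)^d$. The corresponding statement holds for the inverse.

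Write $S=S(\tau)$. By Lemma 1, $S^{\pm1}$ acts on concentrating sequences as $S^0(\tau)^{\pm1}$, up to $o(1)$ in $L^2$. Define two involutions by
$$
Jz=-\bar z,\qquad J'=S^{-1}JS .
$$
Their fixed points are the errors whose height vanishes at time $0$ and at time $\tau$, respectively.

We omit the index $N$. Let $f_0$ be smooth and concentrate at $\zeta_0$ with mass $1$, and put $f_{j+1}=JJ'f_j$. Then $f_j$ concentrates at $\zeta_j$ with mass $(|\xi^{(j)}|/|\xi^{(0)}|)^d$. These masses lie between two positive constants independent of $j$. For a fixed $n$, set
$$
Y=\sum_{j=0}^{n-1}f_j,\qquad z=Y+J'Y .
$$
Since $J'z=z$ and $\operatorname{Re}J'f_j=-\operatorname{Re}f_{j+1}$, we have
$$
\operatorname{Re}Sz=0,\qquad \operatorname{Re}z=\operatorname{Re}(f_0-f_n). \tag{17}
$$

It remains to impose the symmetries of the tank without cancelling $z$. Repeat the construction with $if_0$ in place of $f_0$, and call the result $z'$. On concentrating sequences, $J$ and $J'$ are antilinear up to $o(1)$. Hence
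$$
z'=iY-iJ'Y+o(1),\qquad z-iz'=2Y+o(1).
$$

Let $\mathcal R$ be the sum of the four reflections $(x_1,x_2)\mapsto(\pm x_1,\pm x_2)$ acting on functions. It commutes with $S$ and with $\operatorname{Re}$. The $4n$ reflected points of $\zeta_0,\dots,\zeta_{n-1}$ are distinct, because the orbit is not periodic and $\xi^{(j)}$ stays in one open quadrant. Thus $\lim_N\|\mathcal RY\|^2\ge c_0n$, with $c_0>0$ independent of $n$.

For large $N$, one of $\mathcal Rz$ and $\mathcal Rz'$ therefore has norm at least $\frac12\sqrt{c_0n}$. By (17), its two outputs are bounded independently of $n$. The corresponding pair $(\eta,\phi)$ is smooth and symmetric. Its means tend to $0$ as $N\to\infty$, so removing them changes the norm and the outputs by $o(1)$.

We have obtained $e\in\mathcal X\setminus\{0\}$ with
$$
\|\eta(0)\|_{H^\sigma}+\|\eta(\tau)\|_{H^\sigma}\le Cn^{-1/2}\|e\|_\sigma .
$$
As $n$ is arbitrary, statement 1 follows. $\square$

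## 4 A back-and-forth observer

### 4.1 Observer design and convergence on the linearized system

Between measurements, the observer $(\hat h,\hat v)$ is a copy of (1). At a measurement time, $\hat v$ is left unchanged and
$$
\hat h\ \longleftarrow\ \hat h+\gamma\,(h-\hat h),\qquad 0<\gamma\le1 .
$$
This is the impulsive version of the height correction of [1], with a Dirac kernel. As in [2], the model is run in both directions of time. One cycle starts at $t=0$ and visits the times $\tau,0,-\tau,0$, with a correction at each visit. Let $T_W$ be the linearization of the error map over one cycle, around the true state $W$.

For linear autonomous systems, exact observability is known to yield convergent back-and-forth observers [16]. Here the energy of the error varies by $O(a)$ between measurements, while Proposition 1 only guarantees a dissipation of order $a^2$. We therefore take $\sigma=-1/2$. Then $\|z\|^2$ is, to leading order, the wave action, which is conserved along rays [4].

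**Theorem 3.** *Let $\tau$ be non-resonant, $U\in\mathcal G_{-1/2}$ and $0<\gamma\le1$. There are a neighbourhood $\mathcal N$ of $U$ and $a_0,c_0,C>0$ such that, for $0<a\le a_0$ and $W\in a\mathcal N$,*
$$
\|T_W^ne\|_{-1/2}\le C(1-c_0a^2)^n\|e\|_{-1/2}\qquad\text{for all }e\in\mathcal X,\ n\ge0 .
$$

No uniform decay holds at rest, because the modes used for statement 2 of Theorem 2 are almost fixed by $T_0$. Nor does it hold if the Dirac kernel is replaced by a Gaussian one, since $T_W^n-I$ is then compact.

### 4.2 Proof of Theorem 3

Here $d=0$, so $r=0$ and $S^0(t)$ is unitary. Write $S_j=S(j\tau)$ and $(y,z)=\operatorname{Re}\langle y,z\rangle$. The first inequality in (9), with $\ell=0$ and $\ell=1$, gives
$$
|(S_jy,S_jz)-(y,z)|\le Ca\,\|y\|\,\|z\|_{H^{-1}}. \tag{18}
$$

Seen from time $0$, the correction at time $j\tau$ sends $z$ to $z^+=z-\gamma S_j^{-1}\operatorname{Re}S_jz$. It preserves zero-mean errors. With $\rho=\|\operatorname{Re}S_jz\|$, we have
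$$
\|z^+-z\|\le C\rho,\qquad \|S_jz^+\|^2-\|S_jz\|^2=-\gamma(2-\gamma)\rho^2 .
$$
Applying (18) to $z^+-z$ and $z^++z$ yields
$$
\|z^+\|^2-\|z\|^2\le-\gamma\rho^2+Ca\rho\,\big(\|z\|_{H^{-1}}+\rho\big).
$$

Now let $z$ be the error at the start of a cycle, and let $\varrho$ be the sum of the four values of $\rho$ met during the cycle. All intermediate errors are within $C\varrho$ of $z$. Hence $\mathcal D(z)\le C\varrho$ and
$$
\|T_Wz\|^2-\|z\|^2\le-\frac\gamma4\varrho^2+Ca\varrho\,\big(\|z\|_{H^{-1}}+\varrho\big).
$$

By (2), Proposition 1 applies if $\mathcal N$ and $a_0$ are small. It gives $a\|z\|\le C\varrho$, and Lemma 2 then gives
$$
a\|z\|_{H^{-1}}\le C(\varepsilon+aC_\varepsilon)\varrho .
$$
We choose first $\varepsilon$ and then $a_0$ small enough. This gives
$$
\|T_Wz\|^2\le\|z\|^2-\frac\gamma8\varrho^2\le(1-2c_0a^2)\|z\|^2
$$
for some $c_0>0$. The theorem follows by iteration and the equivalence of $\|z\|$ and $\|e\|_{-1/2}$. $\square$

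## 5 Conclusion

For generic small irrotational flows in a square tank and a non-resonant sampling period, the continuous height record assumed in [1] can be reduced to three maps with Lipschitz stability. It cannot be reduced to two. The linearization at rest gives no hint of the first fact, since the information in the third map comes entirely from the interaction between the error and the true flow.

We add three comments.

1. Some condition on the flow is necessary. If $v(0)=0$, the true height is even in time. A linearized error with $\eta(0)=0$ then has $\eta(-\tau)=-\eta(\tau)$, and the third map is again redundant. This agrees with the factor $\varphi_k(0)$ in Lemma 3.
2. The constants are obtained by compactness and are not explicit. We have shown that the exponent of $1/a$ is optimal for Liouville periods only, and it may be smaller for other periods.
3. Theorem 3 concerns the linearized error. We have not proved convergence of the non-linear back-and-forth iteration, and flows of large amplitude or with a Coriolis force are not covered.
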